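# A Square-Root Law for Lossless Viterbi Detection in Binary ISI Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *a posteriori* equivalent target loses nothing in detection, but its filter is as long as the channel. We ask how much can be saved if the target may be any trellis that reads the input in time order. The setting is a real Gaussian intersymbol interference (ISI) channel of memory $\nu$ with equiprobable binary inputs. If sums over paths must reproduce the posterior exactly, as in the BCJR algorithm, all $2^\nu$ states are needed. If only the best path for each input sequence must carry the exact metric, as in the Viterbi algorithm, every channel needs at least $2^{\nu/2}$ states. This exponent is attained. For the channel $h_n=\theta^n$, $0\le n\le\nu$, with fixed $0<\theta\le1/2$, we construct a trellis with $2^{\nu/2+O(\sqrt\nu)}$ branches per symbol that yields a maximum-likelihood sequence for every received signal. For all $\theta\in(0,1)$ outside a set of Hausdorff dimension zero, the least number of states is $\max\{\sqrt2,2\sqrt\theta\}^{\nu+o(\nu)}$. An exponential saving also holds whenever the tail of the channel autocorrelation halves within a fixed number of lags.

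**Keywords:** Intersymbol interference, channel shortening, Viterbi algorithm, trellis complexity, min-plus rank.

## I. Introduction

The Viterbi and BCJR detectors for a binary ISI channel of memory $\nu$ use $2^\nu$ states [1], [2]. Channel shortening lowers this number by equalizing the channel to a short target [3]. Venkataramani and Erden [4] observed that the target need not resemble the equalized channel. It suffices that the two give the same posterior distribution, a property they named *a posteriori* equivalence (APE). Their equivalent targets are as long as the channel, however, and they turned to approximation to reduce complexity.

Later work optimizes the information rate of short targets [5]–[7], and reduced-state detectors save states by decision feedback [8], [9]. Both accept some loss. The exact reductions known to us either reorder the symbols of a zero-padded channel [10] or prune the search according to the received data [11].

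We keep the receiver of [4], a linear equalizer followed by a fixed trellis, but allow several paths to represent one input sequence. The Viterbi algorithm minimizes over these paths, whereas the BCJR algorithm sums over them. For equiprobable binary inputs, and exact trellises that read the input in time order, we prove the following.

1. The BCJR algorithm needs $2^\nu$ states on every channel (Theorem 1).
2. The Viterbi algorithm needs at least $2^{\nu/2}$ states on every channel (Theorem 2), and $2^\nu$ on some (Theorem 3).
3. When the autocorrelation tail halves within a fixed number of lags, the Viterbi trellis can be made exponentially smaller with no loss (Theorem 5).
4. When the autocorrelation is dominated by one exponential $\theta^k$ with $0<\theta\le1/2$, the exponent $\nu/2$ is attained (Theorem 6). For truncated exponential channels we find the exact exponent for almost every $\theta$, including every rational one (Corollary 1).

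We know of no earlier lossless reduction of this kind. Several of the tools are borrowed. The quantity behind our lower bounds is the Barvinok rank of a matrix [12]. Rectangle covers and fooling sets come from communication complexity [13], and playing a function against its negative is in the spirit of [14]. The construction uses potentials of cyclically monotone sets [15] and the network coding idea of letting two values share one link [16]. The square-root bound for tail-biting trellises [17] has a different origin, since our trellises have a single start and end.

Section II defines trellis targets, and Section III gives the lower bounds. Section IV presents the construction, which Section V applies to decaying channels. Sections VI and VII discuss scope and examples. Two longer proofs are in the appendices.

### A. Definitions and Notation

We write $\star$ for convolution, $\langle\cdot,\cdot\rangle$ for the inner product, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of absolute values. Given $\theta\in(0,1)$ and $e\in\mathbb R^n$, let
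$$\phi(e)=\sum_{p=1}^n\theta^{n-p}e_p,\qquad \psi(e)=\sum_{p=1}^n\theta^{p-1}e_p .$$

### B. ISI Channel Model

The input $x$ is uniform on $\{\pm1\}^M$. The receiver sees all $M+\nu$ samples of
$$y=h\star x+w .$$
Here $h=(h_0,\dots,h_\nu)$ is real, $\nu\ge1$, $h_0h_\nu\ne0$, and $w$ is white Gaussian noise of variance $\sigma^2>0$. We assume $M\ge2\nu+2$ throughout.

Let $r_k=\sum_nh_nh_{n+k}$, so that $r_\nu\neq0$ and $r_k=0$ for $k>\nu$. Let $T_k=\sum_{l\ge k}|r_l|$. In terms of the matched filter output $v_n=\sum_kh_ky_{n+k}$, the posterior has Ungerboeck's form [18]:
$$P(x|y)\propto\exp\Big(-\frac{J(x)-\langle v,x\rangle}{\sigma^2}\Big),\qquad J(x)=\sum_{i<k}r_{k-i}x_ix_k. \tag{1}$$
The *truncated exponential channel* is $h_n=\theta^n$, $0\le n\le\nu$, where $0<\theta<1$.

## II. Optimal Sequence Detection with Trellis Targets

A *trellis* is a finite layered directed graph with one initial state, one final state and a real cost on each branch. The branches between consecutive layers form a *section*. Exactly $M$ sections are labelled, and each branch of the $n$th labelled section carries a value of $x_n$. Thus every path spells an input sequence.

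The *width* is the largest number of states in a layer. Unlabelled sections can be merged into labelled ones without increasing the width, so they matter only when we count branches.

For an input $x$, define
$$\Phi(x)=\min_\pi\operatorname{cost}(\pi),\qquad \Psi(x)=\sum_\pi e^{-\operatorname{cost}(\pi)/\sigma^2},$$
where $\pi$ ranges over the paths that spell $x$.

**Definition 1.** A trellis is *APE* if $\Psi\propto e^{-J/\sigma^2}$. It is *Viterbi equivalent* (VE) if $\Phi-J$ is a finite constant. We write $S(h)$ for the least $S$ such that a VE trellis of width at most $S$ exists for every $M$.

The receiver adds $-v_nx_n$ to the branches of the $n$th labelled section. By (1), the BCJR algorithm on an APE trellis then gives exact posterior probabilities. The Viterbi algorithm on a VE trellis gives a maximum-likelihood (ML) sequence for every $y$. The usual shift-register trellis has both properties, so $S(h)\le2^\nu$.

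Letting the graph and its costs depend on $y$ would not help to reproduce (1). A trellis that does so for a single $y$ satisfies Definition 1 once we add $v_nx_n$ to its labelled branches.

VE might seem stronger than optimal sequence detection requires. The next lemma shows that, with a linear equalizer, it is necessary up to scaling. The lemma covers the Viterbi receivers of [4], whose metrics $\|f\star y-g\star x\|^2$ couple $y$ and $x$ only through a bilinear term.

**Lemma 1.** *Fix a trellis and a linear map $y\mapsto u\in\mathbb R^M$. Consider the receiver that minimizes $\Phi(x)-\langle u,x\rangle$, resolving ties by a fixed order on sequences. If it attains the ML sequence error probability, then there are $\lambda_n>0$ such that $u_n=\lambda_nv_n$ and*
$$\Phi(x)=\text{const}+\sum_{i<k}\lambda_ir_{k-i}x_ix_k ,$$
*with $\lambda_i=\lambda_k$ whenever $r_{k-i}\ne0$. In particular, if $r_1\ne0$, the trellis is VE after its costs are rescaled.*

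*Proof.* The map $y\mapsto v$ is onto, the ML decision is unique for almost every $y$, and $y$ has a positive density. The two receivers therefore agree almost everywhere. Every $x$ is the ML decision on a nonempty open set, so $\Phi$ is finite.

Fix $n$ and an input $x$ with $x_n=1$. Let $x'$ differ from $x$ only at $n$, and put $c_n(x)=\sum_{k\ne n}r_{|n-k|}x_k$. Consider the open set of $y$ on which $x_kv_k>2T_1$ for all $k\ne n$. There the ML decision is $x$ if $v_n>c_n(x)$ and $x'$ if $v_n<c_n(x)$. Hence the affine function of $y$
$$u_n-\tfrac12\big(\Phi(x)-\Phi(x')\big)$$
is nonnegative on the first part and nonpositive on the second. It is not identically zero, since the tie rule would then exclude one of $x,x'$ for all $y$. It therefore equals $\lambda_n(v_n-c_n(x))$ for some $\lambda_n>0$.

Comparing linear parts gives $u_n=\lambda_nv_n$, so $\lambda_n$ does not depend on $x$. Comparing constants shows that the terms containing $x_n$ in the multilinear expansion of $\Phi$ sum to $\lambda_nx_nc_n(x)$. Since this holds for all $n$, the claims follow. ∎

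## III. Lower Bounds on the Number of States

Cut the trellis at the layer just after the section labelled by $x_{\nu+1}$, and let this layer have $S$ states. For $n=\nu$ or $n=\nu+1$, put
$$a_i=x_{\nu+2-i},\qquad b_i=x_{\nu+1+i},\qquad 1\le i\le n,$$
and set all other symbols to $+1$. Then
$$J(x)=J_1(a)+J_2(b)+a^TQb,\qquad Q_{ik}=r_{i+k-1}.$$
We take $n=\nu$ unless stated otherwise. In that case $Q$ has $r_\nu$ on its antidiagonal and zeros below it, so it is nonsingular.

Splitting the paths of a VE trellis at the cut, and absorbing $J_1$ and $J_2$, gives
$$a^TQb=\min_{1\le s\le S}\big(F_s(a)+G_s(b)\big), \tag{2}$$
where $F_s$ and $G_s$ take values in $\mathbb R\cup\{+\infty\}$.

### A. Bounds for All Channels

The first bound is an instance of the classical rank argument for weighted automata [19].

**Theorem 1.** *Every APE trellis has width at least $2^\nu$.*

*Proof.* Splitting $\Psi$ at the cut shows that the $2^\nu\times2^\nu$ matrix $E(a,b)=\exp(-a^TQb/\sigma^2)$ has rank at most $S$. We show that $E$ is nonsingular.

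The symbol $a_i$ interacts only with $b_1,\dots,b_{\nu+1-i}$. We can thus apply $E$ to a function of $a$ by summing out $a_\nu,\dots,a_1$ in turn, where the step for $a_i$ replaces that variable by $b_{\nu+1-i}$. With the other $\nu-1$ variables fixed, this step is a $2\times2$ matrix with entries
$$\exp\big(-a_i(c+r_\nu b_{\nu+1-i})/\sigma^2\big)$$
for some $c$. Its determinant is $\pm2\sinh(2r_\nu/\sigma^2)\ne0$. Every step is invertible, and so is $E$. ∎

**Remark 1.** A VE trellis with one path per input is also APE. Any saving must therefore come from redundant paths.

**Theorem 2.** *Every VE trellis has width at least $2^{\nu/2}$. So does the trellis of every receiver in Lemma 1 that attains the ML sequence error probability.*

*Proof.* Apply (2) to both $(a,b)$ and $(a,-b)$. For any states $s,s'$,
$$F_s(a)+G_s(b)\ge a^TQb,\qquad F_{s'}(a)+G_{s'}(-b)\ge-a^TQb. \tag{3}$$
Let $\Delta_{ss'}(a,b)\ge0$ be the sum of the two left sides, and let $Z_{ss'}$ be its zero set. By (2), these $S^2$ sets cover all $4^\nu$ pairs $(a,b)$.

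Now $\Delta_{ss'}$ is a function of $a$ plus a function of $b$. If it vanishes at $(a,b)$ and $(a',b')$, its values at $(a,b')$ and $(a',b)$ sum to zero, so both vanish. A nonempty $Z_{ss'}$ is thus a product set $U\times V$.

Both inequalities in (3) are equalities on $U\times V$. Consequently
$$(a-a')^TQ(b-b')=0\qquad(a,a'\in U,\ b,b'\in V).$$
Since $Q$ is nonsingular, the affine dimensions of $U$ and $V$ sum to at most $\nu$. An affine space of dimension $p$ projects injectively onto some $p$ coordinates, so it contains at most $2^p$ sign vectors. Hence $|Z_{ss'}|\le2^\nu$, and $S^2\,2^\nu\ge4^\nu$.

For a receiver as in Lemma 1, (2) holds with the rows of $Q$ multiplied by positive numbers. The same proof applies. ∎

### B. Bounds for Particular Channels

Suppose that one state attains the minimum in (2) at both $(a,b)$ and $(a',b')$. Evaluating that state at $(a,b')$ and $(a',b)$ gives
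$$(a-a')^TQ(b-b')\ge0. \tag{4}$$
Hence $S$ is at least the size of any family of pairs in which every two members violate (4).

**Theorem 3.**

*(a) If $|r_\nu|>\sum_{k=1}^{\nu-1}|r_k|$, then $S(h)=2^\nu$.*

*(b) For the truncated exponential channel,*
$$S(h)\ge\tfrac23(1-\theta)^{3/2}\,(2\sqrt\theta)^\nu .$$

*Proof.* (a) For each $z\in\{\pm1\}^\nu$, take $b=z$ and let $a$ be $-\operatorname{sgn}(r_\nu)$ times the reversal of $z$. For $e=z-z'\ne0$, the Cauchy–Schwarz inequality bounds the left side of (4) by
$$\Big(-|r_\nu|+\sum_{k=1}^{\nu-1}|r_k|\Big)\|e\|^2<0 .$$

(b) Summing a geometric series gives, for all $k\ge1$,
$$(1-\theta^2)r_k=\theta^k-\theta^{\nu+1+|k-\nu-1|}. \tag{5}$$
Use $n=\nu+1$. For $z\in\{\pm1\}^{\nu+1}$, take $b=z$ and let $a$ be the reversal of $z$. With $e=z-z'\neq0$, the left side of (4) multiplied by $1-\theta^2$ equals
$$\theta\,\phi(e)\psi(e)-\theta^{\nu+1}\sum_{k,l}\theta^{|k-l|}e_ke_l. \tag{6}$$
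The spectrum of the sequence $\theta^{|k|}$ is at least $(1-\theta)/(1+\theta)$, and $\|e\|^2\ge4$. The double sum therefore exceeds $2(1-\theta)$. Since $\phi\psi\le(\phi+\psi)^2/4$, the expression (6) is negative whenever
$$|\phi(e)+\psi(e)|\le\delta,\qquad \delta=2(1-\theta)^{1/2}\theta^{\nu/2}.$$

The $2^{\nu+1}$ values $\phi(z)+\psi(z)$ lie in an interval of length $4/(1-\theta)$. This interval is covered by at most $3(1-\theta)^{-3/2}\theta^{-\nu/2}$ intervals of length $\delta$. The vectors $z$ in the most populated one form the required family. ∎

## IV. Design of Viterbi Equivalent Targets

Fix a block length $m$, and let $\mathcal A=\{\pm1\}^m$ and $D=\lceil\nu/m\rceil$. If $x$ consists of blocks $X_1,\dots,X_K\in\mathcal A$, then
$$J(x)=\sum_iJ_0(X_i)+\sum_{1\le k-i\le D}X_i^TB_{k-i}X_k,\qquad (B_d)_{pq}=r_{dm+q-p}. \tag{7}$$
Here $J_0$ collects the terms within a block, and $B_d=0$ for $d>D$.

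Our trellis will not store a pair of blocks $(X_i,X_k)$. It stores only the name of a list of pairs, from which either block can be inferred given the other. A path may name the wrong list and pass wrong blocks on to the interactions at larger distances. What it can gain there is measured by the seminorm
$$N_d(e,e')=\sum_{d'>d}\big(\|B_{d'}^Te\|_1+\|B_{d'}e'\|_1\big).$$
We choose the lists so that the path loses more than this at distance $d$ itself.

**Definition 2.** A list $(\alpha_1,\beta_1),\dots,(\alpha_n,\beta_n)$ in $\mathcal A^2$ is a *$d$-chain* if the numbers
$$\mu_{lj}=(\alpha_{l+1}-\alpha_l)^TB_d(\beta_{j+1}-\beta_j),\qquad 1\le l,j<n,$$
satisfy
$$\mu_{lj}\ge0,\qquad \mu_{ll}>2N_d(\alpha_{l+1}-\alpha_l,\ \beta_{l+1}-\beta_l). \tag{8}$$

A single pair is always a chain. Summing the $\mu$'s gives $(\alpha_l-\alpha_j)^TB_d(\beta_l-\beta_j)>0$ for $l\ne j$. The $\alpha_l$ in a chain are therefore distinct, and so are the $\beta_l$.

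**Lemma 2.** *For every $d$-chain there are numbers $f_l,g_l$ with $f_l+g_l=\alpha_l^TB_d\beta_l$ and*
$$f_l+g_j>\alpha_l^TB_d\beta_j+N_d(\alpha_l-\alpha_j,\ \beta_l-\beta_j)\qquad(l\ne j). \tag{9}$$

*Proof.* Set $f_1=0$ and
$$f_{l+1}-f_l=\tfrac12(\alpha_{l+1}-\alpha_l)^TB_d(\beta_l+\beta_{l+1}),\qquad g_l=\alpha_l^TB_d\beta_l-f_l.$$
Then $f_l+g_j-\alpha_l^TB_d\beta_j=f_l-f_j-(\alpha_l-\alpha_j)^TB_d\beta_j$. For $l>j$ and $l<j$ respectively, this equals
$$\sum_{p=j}^{l-1}\Big(\frac{\mu_{pp}}2+\sum_{q=j}^{p-1}\mu_{pq}\Big)\qquad\text{and}\qquad\sum_{p=l}^{j-1}\Big(\frac{\mu_{pp}}2+\sum_{q=p+1}^{j-1}\mu_{pq}\Big).$$
Now use (8) and the triangle inequality for $N_d$. ∎

**Theorem 4.** *Suppose that $\mathcal A^2$ can be partitioned into at most $\Lambda\ge1$ $d$-chains for all but $n_0$ of the distances $d=1,\dots,D$. Then, for every $M$, there is a VE trellis with at most $(2\nu+2)M$ sections, each having at most*
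$$2^{(5+2n_0)m}\,\Lambda^{D/2+1} \tag{10}$$
*branches. The trellis does not depend on $y$ or $\sigma$.*

The proof is in Appendix A. The number (10) also bounds the width. The partition into single pairs has $\Lambda=4^m$, for which $\Lambda^{D/2}$ is about $2^\nu$. To reach the square root we need $\Lambda$ of order $2^m$.

## V. Channels with Decaying ISI

### A. Geometric Tails

Chains of length two already give an exponential saving.

**Theorem 5.** *Let $\ell$ be a positive integer such that $T_{k+\ell}\le T_k/2$ for all $k\ge1$, and let $m=\ell(3+\lfloor\log_2\ell\rfloor)$. Then Theorem 4 gives a VE trellis with at most*
$$2^{8m}\cdot2^\nu\,(3/4)^{\nu/(2m)}$$
*branches per section.*

*Proof.* Fix $d\le D$ and put $k=(d-1)m+1$. Since $k\le\nu$, we have $T_k>0$. Since $T_k-T_{k+\ell}\ge T_k/2$, there is a $q\le\ell$ for which the entry $(B_d)_{mq}=r_{k+q-1}$ has magnitude at least $T_k/(2\ell)$. Let $\epsilon$ be its sign.

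Split $\mathcal A^2$ into groups of four pairs $(\alpha,\beta)$ that differ only in entry $m$ of $\alpha$ and entry $q$ of $\beta$. In each group, list the two pairs in which these entries are $(-1,-\epsilon)$ and $(1,\epsilon)$. This list has $\mu_{11}\ge2T_k/\ell$.

Across the matrices $B_{d'}$ with $d'>d$, row $m$ contains only lags of at least $k+m$, each at most once. The same holds for column $q$. Thus
$$2N_d\le8T_{k+m}\le8\cdot2^{-m/\ell}T_k<2T_k/\ell ,$$
and the list is a chain. Leaving the other two pairs single gives $\Lambda=\frac34\,4^m$ and $n_0=0$. Substitute these values and $D/2+1\le\nu/(2m)+3/2$ into (10). ∎

For example, suppose that $|r_k|$ lies between two fixed positive multiples of $\theta^k$ for $1\le k\le\nu$. Then the hypothesis holds with $\ell$ independent of $\nu$, whatever the signs of the $r_k$.

### B. One Dominant Exponential

Fix $\theta,\rho\in(0,1)$ and $A>0$. We consider channels for which some $c\ne0$ satisfies
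$$\Big|\frac{r_k}{c\,\theta^k}-1\Big|\le A\rho^{\min(k,\nu-k)},\qquad1\le k\le\nu. \tag{11}$$
By (5), the truncated exponential channel qualifies with $A=1$ and $\rho=\theta^2$.

More generally, take a fixed causal response $h_n=b\theta^n+O(\theta_1^n)$ with $0<\theta_1<\theta$ and $c=b\sum_nh_n\theta^n\ne0$. Its truncation to memory $\nu$ has
$$r_k=\theta^k\Big(c+O(\theta^{2(\nu-k)})+O\big((\theta_1/\theta)^k\big)\Big),$$
so (11) holds. The class thus allows strong ISI in the leading taps.

For $\theta>1/2$ we use the following result of Shmerkin [20, Def. 1.4 and Thm. 1.5], in which the size of the exceptional set is due to Hochman.

> There is a set $\mathcal E\subset(1/2,1)$ of Hausdorff dimension zero, containing no rational number, with this property. For $\theta\in(1/2,1)\setminus\mathcal E$ and $\varepsilon>0$ there is a constant $C$ such that, for every interval $I$ and independent fair signs,
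> $$\Pr\Big\{\sum_{n\ge0}\pm\theta^n\in I\Big\}\le C|I|^{1-\varepsilon}. \tag{12}$$

**Theorem 6.** *For channels satisfying (11), Theorem 4 gives a VE trellis whose number of branches per section is at most*

*(a) $2^{\nu/2+O(\sqrt\nu)}$, if $\theta\le1/2$;*

*(b) $2^{(1-1/(2\kappa))\nu+O(\sqrt\nu)}$, if $\theta^\kappa\le1/2$ for a positive integer $\kappa$;*

*(c) $(2\sqrt\theta)^{\nu+o(\nu)}$, if $\theta\in(1/2,1)\setminus\mathcal E$.*

*The error terms depend only on $\theta$, $\rho$ and $A$.*

The proof is in Appendix B. Part (a) shows that the exponent in Theorem 2 cannot be raised, even if branches per symbol are counted in place of states. Theorems 2, 3(b) and 6 together give the following.

**Corollary 1.** *For the truncated exponential channel with $\theta\in(0,1)\setminus\mathcal E$,*
$$\lim_{\nu\to\infty}S(h)^{1/\nu}=\max\{\sqrt2,\ 2\sqrt\theta\}.$$

**Remark 2.** Some values of $\theta$ must be excluded. Let $H_j$ be the entropy in bits of $\sum_{n=0}^{j-1}\pm\theta^n$. Garsia [21] proved that $\lim H_j/j<\log_2(1/\theta)$ when $1/\theta\in(1,2)$ is a Pisot number, such as the golden ratio.

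In the proof of Theorem 3(b), take $z$ uniform and $j=\lfloor(\nu+1)/2\rfloor$. The contribution of the first $j$ entries to $\psi(z)$ and that of the last $j$ entries to $\phi(z)$ are independent with the same symmetric law. By Jensen's inequality they cancel with probability at least $2^{-H_j}$. In that event $|\phi(z)+\psi(z)|\le2\theta^j/(1-\theta)$, a range covered by $O(1)$ intervals of length $\delta$. Hence $S(h)=\Omega(2^{\nu-H_j})$, and $\liminf S(h)^{1/\nu}>2\sqrt\theta$ for these $\theta$.

## VI. Practical Considerations

A VE trellis gives exact max-log soft outputs as well as ML decisions. This remains true with independent priors on the symbols, because they only add costs to labelled branches.

Theorem 1 rules out exact posterior probabilities for uniform inputs. That obstruction disappears after a change of the input distribution which is slight at high SNR. The step is suggested by the use of a prior as a design parameter in [4], although here it is the true prior that changes.

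**Corollary 2.** *For the trellis of Theorem 4 there is a $\gamma>0$, independent of $M$ and $\sigma$, with the following property. For each $M$ and $\sigma$, the BCJR algorithm on this trellis is exact for some input distribution of entropy at least $M(1-2\nu4^me^{-\gamma/\sigma^2})$ bits.*

*Proof.* Write $\Psi(x)=W(x)e^{-J(x)/\sigma^2}$. Appendix A shows that
$$1\le W(x)\le\big(1+4^me^{-\gamma/\sigma^2}\big)^{\nu M}. \tag{13}$$
Under the prior $P(x)\propto W(x)$, the posterior is proportional to $\Psi(x)e^{\langle v,x\rangle/\sigma^2}$, which is what the trellis represents. Also $P(x)\le2^{-M}\max W$, which gives the entropy bound. ∎

**Remark 3.** The lower bounds concern exact trellises that read the symbols in time order. They do not apply to approximate detectors, to reordered symbols, or to data-dependent pruning. The upper bounds are asymptotic, and we have not optimized their constants. Corollary 2 is informative only when $\sigma^2$ is small compared with $\gamma$, which may be exponentially small in $\nu$.

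## VII. Examples

We first take the partial response channel $h=(1,2,1)$, whose usual trellis has four states. Here $r_1=4$ and $r_2=1$. With $\tau_n=x_nx_{n+1}$,
$$J=4\sum_{n=1}^{M-1}\tau_n+\sum_{n=2}^{M-1}\tau_{n-1}\tau_n .$$
This expression increases in each $\tau_n\in\{\pm1\}$. So $J(x)$ is its minimum over all sign sequences with $\tau_n\ge x_nx_{n+1}$. In other words, the trellis must verify a claimed transition, but it need not verify a claim that no transition occurred.

Three states between $x_n$ and $x_{n+1}$ therefore suffice.

| State | $\tau_n$ | Constraint on $(x_n,x_{n+1})$ |
|---|---|---|
| fall | $-1$ | $(+1,-1)$ |
| rise | $-1$ | $(-1,+1)$ |
| free | $+1$ | none |

A branch labelled $x_n$ joins two states whenever the label obeys both constraints. Its cost is $4\tau_n+\tau_{n-1}\tau_n$, with $\tau_0=\tau_M=0$ at the ends.

Two states do not suffice. Any two of the pairs
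$$(a,b)=\big((1,1),(-1,1)\big),\quad\big((-1,1),(1,1)\big),\quad\big((1,-1),(1,-1)\big)$$
give $-16$ or $-4$ in (4). Hence $S(h)=3$.

Next we take $h_n=e^{-n/2}$, the response used in [4], and let its memory grow. Theorem 3(b) and Theorem 6(b) with $\kappa=2$ give
$$1.557^\nu\le S(h)\le1.682^\nu$$
for all large $\nu$. The smaller base $2e^{-1/4}$ is the correct one if $e^{-1/2}\notin\mathcal E$, which we have not established. Our estimates give no saving at the memory $\nu=8$ simulated in [4].

## VIII. Summary

We studied exact, time-ordered trellis targets for real ISI channels with equiprobable binary inputs. Such a target cannot reproduce the posterior with fewer than $2^\nu$ states. It can reproduce the ML sequence metric with exponentially fewer states and branches when the autocorrelation tail halves within a fixed number of lags.

The saving never exceeds a square root, and channels dominated by an exponential of ratio at most $1/2$ reach that limit in the exponent. For truncated exponential channels with slower decay, the growth rate is $2\sqrt\theta$ outside a set of dimension zero. Determining the exponent for a general channel remains open.

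## Appendix A: Proof of Theorem 4

Fix a partition into $d$-chains for each $d$, using single pairs at the $n_0$ exceptional distances.

We may assume $M=Km$. Otherwise, complete the last block with symbols that are fixed at $+1$ and are not spelled. This changes $J$ by an affine function of $x$, which we subtract on the labelled branches.

**Configurations.** Call $(i,k)$ a *crossing* if $1\le i<k\le K$ and its *distance* $k-i$ is at most $D$. A *configuration* consists of blocks $X_1,\dots,X_K$ and, for each crossing, two *halves* in $\mathcal A^2$,
$$L_{ik}=(\xi_{ik},\eta'_{ik}),\qquad R_{ik}=(\xi'_{ik},\eta_{ik}),$$
subject to these conditions:

- **(C1)** $L_{ik}$ and $R_{ik}$ belong to the same chain of the partition for $d=k-i$.
- **(C2)** $\xi_{i,i+1}=X_i$ and $\eta_{i,i+1}=X_{i+1}$.
- **(C3)** If $k-i\ge2$, then $\xi_{ik}=\xi'_{i,k-1}$ and $\eta_{ik}=\eta'_{i+1,k}$.

Thus $\xi,\eta$ are the copies of $X_i,X_k$ that a crossing receives, and $\xi',\eta'$ are the copies it passes outward.

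If $L_{ik}$ and $R_{ik}$ are members $l$ and $j$ of their chain, they cost $f_l$ and $g_j$, as given by Lemma 2. Each block costs $J_0(X_i)$. A crossing is *faulty* if $l\ne j$. Let $\gamma>0$ be the smallest slack in (9) over all our chains, or $1$ if all chains are single pairs.

**The minimum cost is $J$.** Given $x$, the choice $L_{ik}=R_{ik}=(X_i,X_k)$ is a configuration. By (7) and Lemma 2, its cost is $J(x)$.

Now take any configuration with the same blocks. Put $e_{ik}=\xi_{ik}-\xi'_{ik}$ and $e'_{ik}=\eta_{ik}-\eta'_{ik}$. By (C2) and (C3),
$$X_i-\xi_{ik}=\sum_{i<p<k}e_{ip},\qquad X_k-\eta_{ik}=\sum_{i<p<k}e'_{pk}.$$
Write $B=B_{k-i}$. Since $X_k$ and $\xi_{ik}$ are sign vectors,
$$\begin{aligned}X_i^TBX_k-\xi_{ik}^TB\eta_{ik}&=(X_i-\xi_{ik})^TBX_k+\xi_{ik}^TB(X_k-\eta_{ik})\\&\le\sum_{i<p<k}\big(\|B^Te_{ip}\|_1+\|Be'_{pk}\|_1\big).\end{aligned}$$
Sum this over all crossings. Each difference $e$ or $e'$ arising at distance $d$ meets each $B_{d'}$ with $d'>d$ at most once, and it meets no other matrix. Therefore
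$$\sum_{(i,k)}X_i^TB_{k-i}X_k\le\sum_{(i,k)}\Big(\xi_{ik}^TB_{k-i}\eta_{ik}+N_{k-i}(e_{ik},e'_{ik})\Big).$$

At a crossing with members $l$ and $j$, we have $\xi=\alpha_l$, $\eta=\beta_j$, $e=\alpha_l-\alpha_j$ and $e'=\beta_j-\beta_l$. By Lemma 2, its term on the right equals $f_l+g_j$ if $l=j$, and is at most $f_l+g_j-\gamma$ otherwise. Hence
$$\text{cost}\ \ge\ J(x)+\gamma\cdot(\text{number of faulty crossings}). \tag{14}$$

**Configurations as paths.** For $1\le t\le2K$, let *slice* $t$ consist of the halves $R_{ik}$ with $i+k=t$ and the halves $L_{ik}$ with $i+k=t+1$. A slice has at most one half at each distance $d$. It is an $R$ if $d\equiv t\pmod2$, and an $L$ otherwise.

Each equation in (C3) links two halves of one slice at consecutive distances. The equations in (C2) link $X_i$ only to slices $2i-1$ and $2i$.

For $i=1,\dots,K$, the trellis performs the following steps.

1. It chooses $X_i$ in one unlabelled section.
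2. It chooses the halves of slice $2i-1$ and then those of slice $2i$. Each slice is taken in order of increasing distance, with one unlabelled section per half.
3. It spells $X_i$ in $m$ labelled sections.

Each choice is charged its cost. Call a crossing *open* if its half $L$ has been chosen and its half $R$ has not. The state records the current block, the most recent half, and the chain of every open crossing. This is enough to enforce (C1)–(C3) at each choice.

After the states of the last layer are identified, paths correspond one-to-one to configurations. Thus $\Phi=J$. There are at most $M+K(2D+1)\le(2\nu+2)M$ sections.

**Counting branches.** Suppose that slice $t$ has been processed through distance $p$. An open crossing either has $i+k=t+1$ and distance at most $p$, or has $i+k=t$ and distance greater than $p$. The distances are all distinct, and those of each kind share one parity. The number of open crossings is therefore at most
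$$\lceil p/2\rceil+\lceil(D-p)/2\rceil\le D/2+1 .$$
So a layer has at most $2^m\cdot4^m\cdot4^{mn_0}\Lambda^{D/2+1}$ states. Each state has at most $4^m$ outgoing branches, which proves (10). ∎

**Proof of (13).** The lower bound holds because $\Phi=J$. For the upper bound, fix $x$ and fill in the crossings by increasing distance.

At each crossing, $\xi$ and $\eta$ are already determined. A choice of chain then determines both halves, if they exist, because first components within a chain are distinct and so are second components. Only the chain containing $(\xi,\eta)$ gives a crossing that is not faulty, and there are fewer than $4^m$ other chains. By (14), each crossing contributes a factor of at most $1+4^me^{-\gamma/\sigma^2}$ to $W(x)$. There are at most $\nu M$ crossings. ∎

## Appendix B: Proof of Theorem 6

Take $m=\lceil\sqrt\nu\rceil$. Let $n_m$ be the largest number of vectors $\beta\in\mathcal A$ whose values $\psi(\beta)$ lie in one closed interval of length $\theta^m$. We first obtain a trellis with at most
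$$2^{O(\sqrt\nu)}\,(2^mn_m)^{\nu/(2m)} \tag{15}$$
branches per section, and then estimate $n_m$. Implied constants depend only on $\theta$, $\rho$ and $A$.

**Regular distances.** Let $k_0$ be the least nonnegative integer with $A\rho^{k_0}\le\theta^{2m}$, so that $k_0=O(m)$. Call $d$ *regular* if $(d-1)m\ge k_0$ and $(d+2)m\le\nu-k_0$. All but $n_0=O(1)$ of the distances $1,\dots,D$ are regular.

Put $c_d=|c|\theta^{(d-1)m+1}$ and $\tilde\psi=\operatorname{sgn}(c)\psi$. If every $r_k$ were exactly $c\theta^k$, then $e^TB_de'$ would equal $c_d\phi(e)\tilde\psi(e')$.

Fix a regular $d$. By (11), every entry of $B_d$ and $B_{d+1}$ has relative error at most $\theta^{2m}$ from this form. Hence, for vectors $e,e'$ with entries in $[-2,2]$ and for $d'\in\{d,d+1\}$,
$$\big|e^TB_{d'}e'-c_{d'}\phi(e)\tilde\psi(e')\big|\le C_1c_{d'}\theta^{2m}. \tag{16}$$

We also have $|r_k|\le(1+A)|c|\theta^k$ for all $k\ge1$. The absolute entries of all the $B_{d'}$ with $d'\ge d+2$ therefore sum to $O(c_d\theta^{2m})$.

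For $d'=d+1$, use (16) together with
$$\|B^Te\|_1=\max_{\beta\in\mathcal A}e^TB\beta,\qquad\|Be'\|_1=\max_{\alpha\in\mathcal A}\alpha^TBe',$$
and the bound $1/(1-\theta)$ for $|\phi|$ and $|\psi|$ on $\mathcal A$. After enlarging the constant $C_1\ge1$, we obtain
$$N_d(e,e')\le C_1c_d\Big(\theta^m|\phi(e)|+\theta^m|\psi(e')|+\theta^{2m}\Big). \tag{17}$$

**Chains.** Fix an integer $C_0>7C_1$. Consider a list of pairs whose increments
$$s_l=\phi(\alpha_{l+1}-\alpha_l),\qquad t_l=\tilde\psi(\beta_{l+1}-\beta_l)$$
are all at least $C_0\theta^m$. Then (16) and (17) give
$$\mu_{lj}\ge\Big(1-\frac{C_1}{C_0}\Big)c_ds_lt_j,\qquad 2N_d(\alpha_{l+1}-\alpha_l,\beta_{l+1}-\beta_l)\le\frac{6C_1}{C_0}\,c_ds_lt_l .$$
So (8) holds, and the list is a $d$-chain.

Sort one copy of $\mathcal A$ by $\phi$ and another by $\tilde\psi$. This identifies $\mathcal A^2$ with the grid $\{1,\dots,2^m\}^2$. Both functions have the same multiset of values as $\psi$. A closed interval of length $C_0\theta^m$ thus holds at most $n=C_0n_m$ of their values. Hence entries $n$ places apart in either ordering differ by more than $C_0\theta^m$.

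Partition the grid into maximal progressions with step $(n,n)$. Each progression is a chain, and it starts at a point with some coordinate at most $n$. We may therefore take $\Lambda=2C_02^mn_m$. Since $D/2+1\le\nu/(2m)+3/2$ and $n_m\le2^m$, the bound (10) gives (15).

**Parts (a) and (b).** Let $\lambda=\theta^\kappa\le1/2$ and $j=\lceil m/\kappa\rceil$. Fix the entries of $\beta$ outside the $j$ positions $1,1+\kappa,\dots,1+(j-1)\kappa$. Suppose that two choices of the remaining entries first differ at position $1+i\kappa$. Their values of $\psi$ then differ by at least
$$2\Big(\lambda^i-\sum_{l=i+1}^{j-1}\lambda^l\Big)\ge2\lambda^{j-1}\ge2\theta^{m-1}>\theta^m .$$
Hence $n_m\le2^{m-j}\le2^{m(1-1/\kappa)}$. Substituting in (15) proves (b), and (a) is the case $\kappa=1$.

**Part (c).** The terms after the first $m$ change the series in (12) by at most $\theta^m/(1-\theta)$. Apply (12) to an interval of length $\theta^m$ enlarged by this amount on each side. This gives $n_m\le C_\varepsilon2^m\theta^{(1-\varepsilon)m}$, so (15) is at most
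$$2^{O_\varepsilon(\sqrt\nu)}\big(2\theta^{(1-\varepsilon)/2}\big)^\nu .$$
Since $\varepsilon>0$ is arbitrary, (c) follows. ∎
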